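# Differentially Private Partial Set Cover via Exact Solvers, with Applications to Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for Partial Set Cover and Maximum Coverage are usually noisy versions of the greedy algorithm. Their privacy is unusually cheap: noise of scale $O(\log(1/\delta)/\epsilon)$ suffices however many sets are chosen. But they only promise the greedy approximation factor, even on instances that an integer programming solver finishes quickly. We ask whether the greedy rule is needed for the cheap privacy.

We show that it is not. Adding one Laplace variable of scale $O(\log(1/\delta)/\epsilon)$ to the value of each set, and releasing an *exact* optimum, is $(\epsilon,\delta)$-differentially private. This holds for all bounded monotone submodular utilities, under arbitrary public constraints, and over any number of adaptive rounds. Earlier reductions of this kind needed noise polynomial in the budget, the number of sets, or the element frequency. Our scale is optimal. As applications, a Maximum Coverage solver privately finds a partial cover of size $\mathrm{OPT}+1$ when the population is large, and solves a vaccine distribution problem at the optimal radius with one extra facility.

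## 1 Introduction

Decisions about where to place clinics or sensors are made in public, but the records behind them are often sensitive. Differential privacy [DMNS06] limits what such a decision reveals about any one person. Two datasets are *neighbors* if one is obtained from the other by adding one individual.

**Definition 1.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if all neighbors $D,D'$ and all events $E$ satisfy
$$\Pr[\mathcal M(D)\in E]\le e^{\epsilon}\Pr[\mathcal M(D')\in E]+\delta .$$

We study covering problems with $m$ sets and $n$ private elements. Gupta et al. [GLMRT10] showed that no useful set cover can be published privately. Li, Nguyen and Vullikanti [LNV23] observed that a *partial* cover, which covers a fraction $\rho<1$ of the elements, can be published. They used this to place vaccine clinics.

Their algorithms rest on the private greedy algorithm of [GLMRT10], whose noise does not grow with the number of steps. Its analysis follows an element through the steps until it is first covered. An exact solver has no such steps. A person may belong to thousands of sets, and adding that person may change every set in the optimum. This leads to our question:

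> *If each set receives, once, the amount of noise used in a single greedy step, is the exact optimum of the noisy instance private?*

The answer is yes. We prove the following.

- **Privacy of exact optima.** Laplace noise of scale $24\lceil\ln(1/\delta)\rceil/\epsilon$ suffices for all monotone submodular utilities with values in $[0,1]$, under any public constraints and for any number of adaptive rounds (Theorem 2.3). For Maximum Coverage with budget $k$, one solver call gives approximation ratio $1$ and additive error $O(k\log(em/k)\log(1/\delta)/\epsilon)$. For a single coverage instance, Gumbel noise of scale $\ln(1/\delta)/\epsilon+1/2$ is enough (Theorem 2.4).
- **Applications.** With a solver, we privately find a partial cover of size $\lceil\mathrm{OPT}/(1-\eta)\rceil$ whenever $\eta<1$, where $\eta=O\big(\frac{m\log m\log(1/\delta)}{\epsilon(1-\rho)n}\big)$ (Theorem 2.6). The same overhead gives the optimal radius in the clinic problem of [LNV23] (Theorem 3.2).
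- **Lower bounds.** No data-independent noise distribution, even a correlated one, improves the order $\log(1/\delta)/\epsilon$ (Theorem 3.3). If submodularity is weakened to subadditivity, Laplace or Gaussian noise must have scale $\Omega(k)$ (Theorem 3.4).

Our algorithms are efficient relative to the solver. They do not run in polynomial time in the worst case, since the problems are NP-hard.

### 1.1 Related Work

The private greedy algorithm has been extended to matroid constraints [MBKK17, CNZ21] and to clustering [JNN21]. Ghazi et al. [GKKMS24] obtain pure privacy for Maximum Coverage with ratio $1-1/e-\gamma$ and additive error $O(k\log m/(\gamma\epsilon))$. Recent work treats positive linear programs [ENNV26] and fixed-parameter algorithms with implicit outputs [KKM26].

The exponential mechanism [MT07] attains ratio $1$ with error $O(k\log(em/k)/\epsilon)$, which is optimal under pure privacy [GLMRT10]. However, it must sample from a Gibbs distribution on all feasible solutions. Our contribution is to match its error, up to the factor $\log(1/\delta)$, by solving the original instance once with modified linear coefficients.

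Random linear terms are a standard tool in online learning [KV05] and private convex optimization [CMS11]. The closest private results for discrete problems are the following.

- Neel, Roth and Wu [NRW19] add randomly weighted artificial records and call an exact oracle. In our setting their Laplace mechanism has scale $\Theta(m/\epsilon)$, and the same argument gives $O(k/\epsilon)$ when all solutions have size $k$.
- Gaussian variants with square-root dependence on $m$ or $k$ are stated in [NRW19, NRVW20] (but see Remark 3).
- Dalirrooyfard, Mitrović and Nevmyvaka [DMN23] perturb each vertex and solve minimum $s$-$t$ cut exactly. Their noise is $O(1/\epsilon)$ because an edge involves only two vertices. For coverage, that argument pays for every set containing the element.

Our noise scale depends on none of these parameters. For $k$-element solutions, the error of one solver call thus falls from $\tilde O(k^2/\epsilon)$ with Laplace noise to $\tilde O(k/\epsilon)$.

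### 1.2 Differential Privacy Background

We assume $0<\epsilon\le1$ and $m\ge2$, and in our upper bounds $0<\delta\le 1/e$. We use three standard facts [DR14]. First, privacy parameters add under adaptive composition. Second, on datasets differing in $t$ individuals, an $(\epsilon,\delta)$-DP mechanism satisfies Definition 1.1 with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$. The third fact is the following.

**Theorem 1.2 (AboveThreshold).** Given $\nu$ queries of sensitivity at most $1$, add independent $\mathrm{Lap}(4/\epsilon)$ noise to each, and stop at the first one that exceeds a common threshold drawn from $\mathrm{Lap}(2/\epsilon)$. Reporting the stopping index, or that there is none, is $(\epsilon,0)$-DP.

Put $\alpha=8\ln(2\nu/\beta)/\epsilon$. By a union bound, with probability at least $1-\beta$ all the noise variables have magnitude below $\alpha/2$. In that event, the query where we stop is greater than $-\alpha$, and every query we pass is less than $\alpha$.

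## 2 Differentially Private Partial Set Cover

**Definition 2.1.** An instance of Partial Set Cover consists of sets $S_1,\dots,S_m$ whose union is a universe of $n$ elements, and a number $\rho\in(0,1)$. A partial cover is an index set $T\subseteq[m]$ with $|\bigcup_{j\in T}S_j|\ge\rho n$. We write $\mathrm{OPT}$ for the least size of a partial cover.

As in [LNV23], an individual is an element together with all of its memberships. Our main theorem applies more generally. A *utility* is a monotone submodular function $f:2^{[m]}\to[0,1]$ with $f(\emptyset)=0$. A dataset $D$ is a finite multiset of utilities, and $F_D=\sum_{f\in D}f$. An element of a set system corresponds to the utility that equals $1$ when $T$ covers the element and $0$ otherwise. For $x\in\mathbb R^m$ we write $x(T)=\sum_{j\in T}x_j$.

### 2.1 A Private Variant of the Exact Algorithm

Set $L=\lceil\ln(1/\delta)\rceil$ and $\sigma=24L/\epsilon$.

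> **Algorithm 1: PerturbAndSolve**
>
> **Input:** a dataset $D$, a public nonempty family $\mathcal F\subseteq2^{[m]}$, and public costs $c:\mathcal F\to\mathbb R$.
>
> 1. Draw $X_1,\dots,X_m$ independently from $\mathrm{Lap}(\sigma)$.
> 2. Output the $T\in\mathcal F$ that maximizes $F_D(T)-c(T)+X(T)$.

The maximizer is almost surely unique.

An *adaptive run* produces sets $A_1,\dots,A_\ell$ as follows. In round $i$, the family and the costs may depend on $A_1,\dots,A_{i-1}$. With $B=A_1\cup\dots\cup A_{i-1}$, we apply Algorithm 1, with fresh noise, to the residual utilities $T\mapsto f(B\cup T)-f(B)$. For a set system, this means deleting the covered elements. Noisy greedy is the case where every feasible set is a singleton.

Adding a person cannot make an output much more likely, by a short shifting argument. The difficulty is that it can make an output far *less* likely, by favoring many near-optimal competitors at once.

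We measure this danger by an integer $r$, roughly the number of independent near-ties. Breaking the ties in favor of the current winner costs a factor $e^{O(r/\sigma)}$ in probability. Running the same deformation in the opposite direction expands volume exponentially in $r$. Submodularity keeps the expanded regions of different winners disjoint, so large values of $r$ are exponentially rare. The decomposition is modeled on the one behind Steiner's formula for polytopes.

**Lemma 2.2.** Let $X$ have independent $\mathrm{Lap}(1)$ coordinates. Fix any function $b:\mathcal F\to\mathbb R$, a utility $f$, and a set $A\in\mathcal F$. For $\mu\in\mathbb R$, let $p(\mu)$ be the probability that $A$ maximizes $b(T)+\mu f(T)+X(T)$ over $\mathcal F$. There are numbers $q_0,q_1,\ldots\ge0$ with $\sum_rq_r=p(0)$ such that:

- **(a)** $p(\lambda)\le e^{\lambda f(A)}p(0)$ for all $\lambda\ge0$;
- **(b)** $p(\lambda)\ge\sum_re^{-24\lambda r}q_r$ for all $0\le\lambda\le1/24$;
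- **(c)** $p(-t)\ge e^{-tf(A)}\sum_{r\le7t/3}(7e^{-3/7})^rq_r$ for all $t\ge0$.

*Proof.* Define
$$w_T(x)=b(T)+x(T)-b(A)-x(A),$$
$$K(\mu)=\{x\in\mathbb R^m:\ w_T(x)\le-\mu\,(f(T)-f(A))\text{ for all }T\in\mathcal F\}.$$
Then $p(\mu)=\Pr[X\in K(\mu)]$. The density $\varphi$ of $X$ satisfies $\varphi(x')\ge e^{-\|x'-x\|_1}\varphi(x)$.

We use the *greedy vector* of a utility $g$ on a set $B$. Order $B$, assign to each member its marginal value over its predecessors, and assign zero outside $B$. This vector $v$ is nonnegative and has $v(B)=g(B)$. By submodularity, $v(T)\le g(T\cap B)$ for every $T$. Let $a$ be the greedy vector of $f$ on $A$.

**Step 1: proof of (a).** If $x\in K(\lambda)$, then monotonicity gives
$$w_T(x+\lambda a)\le-\lambda(f(T)-f(A))+\lambda(f(T\cap A)-f(A))\le0 .$$
So $K(\lambda)+\lambda a\subseteq K(0)$. Since $\|\lambda a\|_1=\lambda f(A)$, part (a) follows. This step is the usual shifting argument [KV05, NRW19], and parallels the one-sided bound for greedy in [GLMRT10, GKKMS24].

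**Step 2: a linear program.** Let $g(T)=f(A\cup T)-f(A)$. This is a utility, and $g(T)\ge f(T)-f(A)$. Let $\mathcal G=\{T\in\mathcal F:g(T)>0\}$. For $T\in\mathcal G$, let $v^T$ be the greedy vector of $g$ on $T\setminus A$. Thus $v^T$ vanishes on $A$, and
$$v^T(T)=\|v^T\|_1=g(T)\le1,\qquad v^T(T')\le g(T')\quad\text{for all }T'.\tag{1}$$

Let $V$ be the matrix with columns $v^T$, and $N$ the matrix with rows $\mathbf 1_T-\mathbf 1_A$, both indexed by $T\in\mathcal G$. The square matrix $M=NV$ is nonnegative and has diagonal entries $g(T)>0$. Put $h_T(x)=w_T(x)+g(T)/14$, so that $h$ is an affine map with linear part $N$. For $x\in\mathbb R^m$, consider
$$\text{minimize }\sum_{T\in\mathcal G}y_T\quad\text{subject to}\quad My\ge h(x),\quad y\ge0.\tag{2}$$

This program is always feasible, and its set of optimal solutions is nonempty and compact. Let $y(x)$ be the lexicographically smallest optimal solution, which is a vertex. Let $J(x)$ be its support and $I(x)$ its set of tight rows. Define
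$$r(x)=|J(x)|,\qquad z(x)=Vy(x),\qquad q_r=\Pr[X\in K(0),\ r(X)=r].$$
If $\mathcal G$ is empty, take $r(x)=0$ and $z(x)=0$. The values of $(I(x),J(x))$ partition $\mathbb R^m$ into finitely many *pieces*. These are semialgebraic, hence measurable.

**Step 3: the value of (2) is at most $r(x)/14$ for almost every $x\in K(0)$.** On the piece $(I,J)$ we have $h_I(x)=M_{I,J}\,y_J(x)$. So $h_I(x)$ lies in a fixed subspace of dimension at most $|J|$. If the submatrix $N_I$ of rows in $I$ has rank greater than $|J|$, the piece lies in a proper affine subspace and has measure zero. On every other piece, $M_I=N_IV$ has rank at most $|J|$.

The dual of (2) maximizes $\xi\cdot h(x)$ over the polytope $\{\xi\ge0:M^\top\xi\le\mathbf 1\}$. Take an optimal vertex $\xi$. The rows of $M$ indexed by its support are linearly independent, since otherwise $\xi$ could move both ways along a dependency. By complementary slackness these rows belong to $I$. Hence $\xi$ has at most $r(x)$ nonzero entries.

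The dual constraint for column $T$ gives $\xi_Tg(T)\le1$. For $x\in K(0)$ we have $h_T(x)\le g(T)/14$. Therefore $\xi\cdot h(x)\le r(x)/14$, as claimed.

For almost every $x\in K(0)$, writing $z=z(x)$ and $r=r(x)$, we now have for all $T\in\mathcal F$
$$\|z\|_1\le\frac r{14},\qquad z(T)\le\frac r{14}\,g(T),\qquad w_T(x)-z(T)\le-\frac{g(T)}{14}.\tag{3}$$
The first two inequalities follow from (1). The third is a constraint of (2) when $T\in\mathcal G$, and follows from $w_T(x)\le0$ otherwise. Note also that $z$ vanishes on $A$.

**Step 4: dilations.** For $\theta>0$ define
$$\Phi_\theta(x)=x+(\theta-1)z(x).$$
We claim that $\Phi_\theta$ is injective, and that on each piece it is affine with determinant $\theta^{r(x)}$.

Write $y=y(x)$. Since $h(\Phi_\theta(x))=h(x)+(\theta-1)My$,
$$M(\theta y)-h(\Phi_\theta(x))=My-h(x).$$
So $\theta y$ is feasible for the program at $\Phi_\theta(x)$, with the same support and the same tight rows as $y$ has at $x$. The two points therefore have the same cone of feasible directions. Whether a point lexicographically minimizes $(\sum_Ty_T,\,y)$ over a polyhedron depends only on this cone. Hence $y(\Phi_\theta(x))=\theta y(x)$. It follows that $\Phi_{1/\theta}\circ\Phi_\theta$ is the identity, which proves injectivity.

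Now fix a nonempty piece $(I,J)$. Because $y(x)$ is a vertex, $M_{I,J}$ has independent columns. Choose $I'\subseteq I$ such that $M_{I',J}$ is invertible. On this piece $y_J(x)=M_{I',J}^{-1}h_{I'}(x)$, so $\Phi_\theta$ is affine there. Let $V_J$ consist of the columns of $V$ in $J$, so that $N_{I'}V_J=M_{I',J}$. The identity $\det(\mathrm{Id}+PQ)=\det(\mathrm{Id}+QP)$ gives
$$\det\big(\mathrm{Id}+(\theta-1)V_JM_{I',J}^{-1}N_{I'}\big)=\det\big(\mathrm{Id}+(\theta-1)M_{I',J}^{-1}N_{I'}V_J\big)=\theta^{|J|}.$$
This proves the claim.

Let $\Psi$ be $\Phi_\theta$ followed by any fixed translation. Changing variables on each piece gives, for measurable $E$,
$$\Pr[X\in\Psi(E)]\ge\int_E\theta^{r(x)}e^{-\|\Psi(x)-x\|_1}\varphi(x)\,dx.\tag{4}$$

**Step 5: proof of (b).** Take $\theta=1-14\lambda$. By (3), almost every $x\in K(0)$ satisfies, for all $T\in\mathcal F$,
$$w_T(\Phi_\theta(x))=\theta\,w_T(x)+14\lambda\,(w_T(x)-z(T))\le-\lambda g(T)\le-\lambda(f(T)-f(A)).$$
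Thus $\Phi_\theta(x)\in K(\lambda)$. Moreover $\|\Phi_\theta(x)-x\|_1\le\lambda r(x)$. The inequality $1-14\lambda\ge e^{-23\lambda}$ holds at $\lambda=0$ and $\lambda=1/24$, hence between them by convexity. Now (4) gives (b).

**Step 6: proof of (c).** Take $\Psi(x)=\Phi_7(x)+ta$. For almost every $x\in K(0)$ with $r(x)\le7t/3$, (3) gives $6z(T)\le tg(T)$. Hence
$$\begin{aligned}w_T(\Psi(x))&=w_T(x)+6z(T)+t\,(a(T)-a(A))\\&\le t\,\big(f(A\cup T)+f(A\cap T)-2f(A)\big)\\&\le t\,(f(T)-f(A)),\end{aligned}$$
where the last line is submodularity. So $\Psi(x)\in K(-t)$. Since $\|\Psi(x)-x\|_1\le3r(x)/7+tf(A)$, inequality (4) gives (c). ∎

**Theorem 2.3.** Algorithm 1 has the following properties.

- The entire output of an adaptive run is $(\epsilon,\delta)$-DP, for any number of rounds.
- If every set in $\mathcal F$ has size at most $k$, then with probability at least $1-\beta$ a single call maximizes $F_D-c$ up to additive error $2\sigma\big(k+\ln(|\mathcal F|/\beta)\big)$.

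*Proof.* We begin with privacy. Let $D'$ be $D$ with a utility $f$ added. Divide all objectives by $\sigma$, and put $\lambda=1/\sigma\le1/24$.

For $\mu\in\mathbb R$, let $P_\mu$ be the distribution of the transcript $\omega=(A_1,\dots,A_\ell)$ when $f$ has coefficient $\mu$ in the scaled objective. Then $P_0$ and $P_\lambda$ are the output distributions on $D$ and $D'$. A negative $\mu$ corresponds to no dataset, but $P_\mu$ is still a probability distribution.

Fix $\omega$, and let $f_i$ be the residual of $f$ in round $i$. Apply Lemma 2.2 to round $i$, with utility $f_i$ and winner $A_i$, to obtain $p_i$ and $q_{i,r}$. Then $P_\mu(\omega)=\prod_ip_i(\mu)$. The residuals telescope:
$$\sum_if_i(A_i)=f(A_1\cup\dots\cup A_\ell)\le1 .$$
So (a) gives $P_\lambda(\omega)\le e^{\lambda}P_0(\omega)\le e^\epsilon P_0(\omega)$.

For the other direction, define
$$Q(\omega,r)=\sum_{r_1+\dots+r_\ell=r}\ \prod_iq_{i,r_i},\qquad\text{so that}\qquad\sum_rQ(\omega,r)=P_0(\omega).$$
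Fix $r$, and multiply (c) over the rounds with $t=3r/7$. This gives
$$P_{-3r/7}(\omega)\ge(7e^{-6/7})^r\,Q(\omega,r)\ge e^r\,Q(\omega,r).$$
Summing over $\omega$ shows that $\sum_\omega Q(\omega,r)\le e^{-r}$. The terms with $r>L$ therefore have total mass at most $e^{-L}/(e-1)\le\delta$.

Multiplying (b) over the rounds and using $24\lambda L=\epsilon$ gives
$$P_\lambda(\omega)\ge\sum_re^{-24\lambda r}Q(\omega,r)\ge e^{-\epsilon}\sum_{r\le L}Q(\omega,r).$$
Hence $P_0(E)\le e^\epsilon P_\lambda(E)+\delta$ for every event $E$.

For accuracy, let $A^*$ maximize $F_D-c$. The error is at most $\max_{T\in\mathcal F}(X(T)-X(A^*))$. For each $T\in\mathcal F$,
$$\mathbb E\,e^{(X(T)-X(A^*))/(2\sigma)}=(4/3)^{|T\triangle A^*|}\le e^k.$$
Markov's inequality and a union bound finish the proof. ∎

For set systems, a separate argument gives a much smaller constant. A standard Gumbel variable has distribution function $\exp(-e^{-x})$.

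**Theorem 2.4** (proved in Appendix A)**.** On set systems, one call to Algorithm 1 remains $(\epsilon,\delta)$-DP when its noise is replaced by independent Gumbel variables of scale
$$\frac1{\ln(1+\epsilon/\ln(1/\delta))}\le\frac{\ln(1/\delta)}\epsilon+\frac12 .$$

For comparison, each step of the greedy algorithm in [LNV23] is equivalent to adding Gumbel noise of scale $2\ln(e/\delta)/\epsilon$.

**Remark 1.** The solver may have a small additive tolerance $\gamma$. Shifting the noise by $+\gamma$ on the winner and by $-\gamma$ elsewhere gives the winner a lead of at least $\gamma$. So in Algorithm 1 the lead exceeds $\gamma$ with probability at least $e^{-m\gamma/\sigma}$, and the tolerance adds at most $(1+e^\epsilon)m\gamma/\sigma$ to $\delta$ per call. We make no privacy claim for constant-factor solvers, or for the solver's running time.

### 2.2 Partial Covers via Maximum Coverage

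Let $\mathrm{cov}(k)$ be the largest number of elements covered by at most $k$ sets. Define
$$\tau=\sigma\ln(em),\qquad\eta=\frac{6\tau m}{(1-\rho)n}.$$
There are at most $(em/k)^k$ index sets of size at most $k\le m$. So Theorem 2.3 shows that Algorithm 1 with budget $k$ covers at least $\mathrm{cov}(k)-4k\tau$ elements with probability at least $1-1/m$. We privately choose a budget with enough surplus to absorb this loss.

> **Algorithm 2: Private Partial Set Cover**
>
> 1. Run AboveThreshold on the queries $\mathrm{cov}(k)-\rho n-(4k+1)\tau$ for $k=1,\dots,m$. If it never stops, output $[m]$.
> 2. If it stops at $\hat k$, output the result of Algorithm 1 with $\mathcal F=\{T:|T|\le\hat k\}$ and $c=0$.

The algorithm makes at most $m+1$ solver calls.

**Lemma 2.5.** Suppose that $\eta<1$, $\mathrm{cov}(k)\ge\rho n$, and $k'=\lceil k/(1-\eta)\rceil\le m$. Then $\mathrm{cov}(k')\ge\rho n+6k'\tau$.

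*Proof.* Let $s=k'-k$, so that $s\ge\eta k'$. To a best solution of size at most $k$, add a uniformly random $s$-subset of $[m]$. Every element lies in some set, so each uncovered element becomes covered with probability at least $s/m$. Therefore
$$\mathrm{cov}(k')\ge\Big(1-\frac sm\Big)\mathrm{cov}(k)+\frac sm\,n\ge\rho n+\frac sm(1-\rho)n\ge\rho n+6k'\tau.\qquad∎$$

**Theorem 2.6.** Algorithm 2 is $(2\epsilon,\delta)$-DP. With probability at least $1-2/m$, it outputs a partial cover whose size is at most every $k\ge1$ satisfying $\mathrm{cov}(k)\ge\rho n+6k\tau$. In particular:

- If $\eta<1$, the size is at most $\lceil\mathrm{OPT}/(1-\eta)\rceil$. If $\eta\le1/(\mathrm{OPT}+1)$, it is at most $\mathrm{OPT}+1$.
- If a full set cover of size $k\le(1-\rho)n/(6\tau)$ exists, the size is at most $k$.

*Proof.* Adding an element raises $\mathrm{cov}(k)$ by $0$ or $1$ and raises $\rho n$ by $\rho$. So each query has sensitivity at most $1$. Privacy follows from Theorems 1.2 and 2.3 by composition.

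For $\nu\le m^2$ queries and $\beta=1/m$, the accuracy of AboveThreshold is $\alpha\le8\ln(2m^3)/\epsilon\le\tau$. Assume that this accuracy event holds. Then the search does not pass any $k$ with $\mathrm{cov}(k)\ge\rho n+6k\tau$. If it stops at $\hat k$, then $\mathrm{cov}(\hat k)\ge\rho n+4\hat k\tau$, so Step 2 returns a partial cover with probability at least $1-1/m$. If it never stops, the output covers every element.

The first bullet follows from Lemma 2.5, and is trivial when the bound exceeds $m$. The second follows from $\mathrm{cov}(k)=n$. ∎

The additive $1$ is needed, since [LNV23] show that an optimal partial cover cannot be found privately with high probability. Their polynomial-time algorithms give ratio $O\big(\frac{\log^2m\log(1/\delta)}{\epsilon(1-\rho)}\big)$ against $\mathrm{OPT}$ when $m=O(n)$, and ratio $O\big(\log\frac1{1-\rho}\big)$ against a small full cover.

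## 3 An Application to Facility Location

We turn to MobileVaccClinic with outliers, which was introduced in [LLM+22] and studied under privacy in [LNV23]. It contains $k$-supplier with outliers as a special case.

**Definition 3.1.** We are given a public metric space $(\mathcal C,d)$ with $m$ locations and diameter $1$. Each of $n$ people $p$ visits a private nonempty set $S_p\subseteq\mathcal C$. The *radius* of $T\subseteq\mathcal C$ is the least $R$ such that at least $\rho n$ people have $d(S_p,T)\le R$. Let $R^*(k)$ be the least radius achievable with $k$ facilities.

As in [LNV23], each $R\ge0$ defines a set system in which location $j$ covers the people with $d(S_p,j)\le R$. Every person belongs to some set. We write $\mathrm{cov}_R$ for the function $\mathrm{cov}$ of this system.

> **Algorithm 3: Private clinic placement with budget $k'\le m$**
>
> 1. List the distinct values $R$ of $d$ in increasing order, starting from $0$.
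> 2. Run AboveThreshold on the queries $\mathrm{cov}_R(k')-\rho n-(4k'+1)\tau$. If it never stops, output one fixed location.
> 3. If it stops at $\hat R$, run Algorithm 1 on the set system for $\hat R$, with budget $k'$ and $c=0$.

**Theorem 3.2.** Algorithm 3 is $(2\epsilon,\delta)$-DP and opens at most $k'$ facilities. With probability at least $1-2/m$, its radius is at most the least radius within which $k'$ facilities can serve $\rho n+6k'\tau$ people. In particular, if $\eta<1$ and $k'=\lceil k/(1-\eta)\rceil\le m$, its radius is at most $R^*(k)$. When $\eta\le1/(k+1)$, this takes only $k+1$ facilities.

*Proof.* There are at most $m^2$ queries, each of sensitivity at most $1$. Privacy follows as in Theorem 2.6.

On the accuracy event of AboveThreshold, the search does not pass any $R$ with $\mathrm{cov}_R(k')\ge\rho n+6k'\tau$, and $\mathrm{cov}_{\hat R}(k')\ge\rho n+4k'\tau$. Step 3 then serves $\rho n$ people within distance $\hat R$ with probability at least $1-1/m$. The remaining claims follow from Lemma 2.5 applied at radius $R^*(k)$. ∎

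**Remark 2.** Total travel distance is handled by a single call. The function $f_p(T)=\max_{j\in T}(1-d(S_p,j))$, with $f_p(\emptyset)=0$, is a utility. So solving $k$-median exactly with Laplace opening costs is private. By Theorem 2.3, its cost exceeds the optimum by $O(k\log(em/k)\log(1/\delta)/\epsilon)$ with probability at least $1-1/m$.

### 3.1 Lower Bounds

We first show that our noise scale cannot be improved.

**Theorem 3.3.** Let $m\ge200$, $0\le\delta\le\epsilon2^{-m-7}$, and $W=\lfloor m/(25\epsilon)\rfloor$. Let $X$ be any random vector in $\mathbb R^m$ that is independent of the data. Suppose that releasing a maximizer of $F_D(T)-W|T|+X(T)$ over all $T\subseteq[m]$ is $(\epsilon,\delta)$-DP on set systems. Then
$$\frac1m\sum_j\mathbb E|X_j|\ge\frac m{6000\,\epsilon}.$$

Taking $m=\lfloor\log_2(\epsilon/\delta)\rfloor-7$ shows that noise of magnitude $\Omega(\log(1/\delta)/\epsilon)$ is necessary for all sufficiently small $\delta\le\epsilon^2$. Taking $\delta=0$ shows that no such mechanism achieves pure privacy with noise independent of $m$.

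*Proof.* Put $t=\lceil1/\epsilon\rceil+1\le3/\epsilon$. For each $j$, let $D$ contain $n_j$ elements that lie only in $S_j$. Write $Y_j=n_j-W+X_j$. For $A\ne[m]$, form $D_A$ from $D$ by adding $t$ elements, each lying in exactly the sets indexed outside $A$. Let $D_{[m]}=D$.

If $A$ is the output on $D_A$, then $Y_j\ge0$ for $j\in A$ and $Y_j\le-t$ for $j\notin A$. These events are disjoint for different $A$. Each implies the event $E$ that no $Y_j$ lies in $(-t,0)$. Apply group privacy to the output $A$ on the pair $D,D_A$, and sum over $A$:
$$1\le e^3\Pr[E]+2^mte^3\delta\le e^3\Pr[E]+\tfrac12 .$$
Thus $\Pr[E]\ge e^{-3}/2$ for every choice of the $n_j$.

Now choose the $n_j$ independently and uniformly from $\{0,\dots,2W\}$, and condition on $X$. If $|X_j|\le W-t$, then $Y_j\in(-t,0)$ with probability at least $(t-1)/(2W+1)\ge10/m$. If at least half of the coordinates satisfy this bound, then $E$ has conditional probability at most $e^{-5}$.

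So with probability at least $e^{-3}/2-e^{-5}>1/60$, more than half of the coordinates satisfy $|X_j|>W-t\ge m/(50\epsilon)$. The theorem follows. ∎

Next we show that boundedness, monotonicity and subadditivity together cannot replace submodularity.

**Theorem 3.4.** Let $m=2k$ with $k$ sufficiently large, and run Algorithm 1 with i.i.d. Laplace or Gaussian noise of scale $s$. If it is $(1,1/10)$-DP for all monotone subadditive functions with values in $[0,1]$, then $s=\Omega(k)$.

*Proof.* Let $c=0$, and let $\mathcal F$ consist of the sets containing exactly one member of each pair $\{j,k+j\}$. For $i\in\{0,1\}$, define $f_i(T)=1$ if $|T|>k$, or if $|T|=k$ and $|T\cap[k]|\equiv i\pmod2$. Let $f_i(T)=1/2$ on all other nonempty sets, and let $f_i(\emptyset)=0$. Both functions are monotone and subadditive.

Suppose that $|X_j-X_{k+j}|<1/2$ for some $j$. Then the output on the dataset $\{f_i\}$ has parity $i$, since otherwise a swap within pair $j$ would improve it.

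Let $\gamma$ be the probability that there is no such pair. Comparing $\{f_0\}$ with $\{f_1\}$ through the empty dataset gives $1-\gamma\le e^2\gamma+(1+e)/10$, so $\gamma>1/14$. The pairs are independent, so $\gamma\le\exp(-\Omega(k\min\{1,1/s\}))$. Hence $s=\Omega(k)$. ∎

**Remark 3.** Theorem 3.4 conflicts with the privacy guarantee stated for the discrete algorithm in the arXiv version of [NRVW20]. That guarantee allows arbitrary bounded losses, and on this family the algorithm adds Gaussian noise of scale $O(\sqrt{k\log(1/\delta)}/\epsilon)$ per coordinate. The discrepancy appears to come from an exceptional noise event in that proof, which depends on the output but is charged only once. We do not use that result, and our noise scale is smaller for large $k$ in any case.

## 4 Discussion

The low privacy cost of the greedy algorithm comes from the submodularity of each person's utility, and exact optimization shares it. Any exact method that accepts linear costs can therefore serve as a private subroutine for covering and facility location. We have not evaluated the algorithms experimentally. Several questions remain.

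- Does Theorem 2.3 extend to fractionally subadditive utilities? The proof of Lemma 2.2(a) does, but the proof of (c) uses submodularity.
- Does the constant of Theorem 2.4 hold for all submodular utilities, and for adaptive runs?
- Can a solver with only a multiplicative guarantee be made private in a black-box way, with additive error nearly linear in $k$?

## A Missing Proofs

Theorem 2.4 follows from an anti-concentration inequality, which holds with equality when all the sets are singletons. Its proof adapts the random-order argument of the satisfiability coding lemma [PPZ97].

**Lemma A.1.** Let $G_1,\dots,G_m$ be independent standard Gumbel variables. Let $\mathcal T$ be a nonempty family of nonempty subsets of $[m]$, with real thresholds $b_T$. Let $E_t$ be the event that $G(T)\le b_T-t$ for all $T\in\mathcal T$, and put $H(t)=\Pr[E_t]$. Then $H(t)\ge H(0)^{e^t}$ for all $t\ge0$.

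*Proof.* Discard the coordinates that lie in no set of $\mathcal T$. For a given $t$, define
$$\kappa_j=\min_{T\ni j}\big(b_T-t-G(T\setminus\{j\})\big),$$
and let $T_j$ be the almost surely unique minimizer. Neither $\kappa_j$ nor $T_j$ depends on $G_j$.

We first compute $H'$. We have $H(t)=\Pr[Y\ge t]$, where $Y=\min_T(b_T-G(T))$. Fix $T\in\mathcal T$ and $j\in T$, and integrate over $G_j$ first. The contribution to the density of $Y$ at $t$ from the event that $T$ attains the minimum is
$$\mathbb E\big[\mathbf 1\{T_j=T\}\,\mathbf 1\{\text{the constraints of }E_t\text{ omitting }j\text{ hold}\}\,\psi(\kappa_j)\big],$$
where $\psi$ is the Gumbel density. Since $\psi(x)=e^{-x}\Pr[G_j\le x]$, this equals $\mathbb E[\mathbf 1\{T_j=T\}\,\mathbf 1_{E_t}\,e^{-\kappa_j}]$. Average over $j\in T$ and sum over $T$. We find that $H$ is absolutely continuous and that, for almost every $t$,
$$-\frac{H'(t)}{H(t)}=\mathbb E\Big[\sum_j\frac{e^{-\kappa_j}}{|T_j|}\ \Big|\ E_t\Big].\tag{5}$$

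Next fix an ordering $\pi$ of the coordinates. Define $\kappa_j^\pi$ like $\kappa_j$, but minimize only over the sets whose last member is $j$. If there are none, put $\kappa_j^\pi=\infty$. Then $\kappa_j^\pi$ depends only on earlier coordinates, and $E_t$ holds exactly when $G_j\le\kappa_j^\pi$ for all $j$.

Sample the coordinates in the order $\pi$, each conditioned to be at most $\kappa_j^\pi$. Relative to the law of $G$, the result has density $\mathbf 1_{E_t}\exp(\sum_je^{-\kappa_j^\pi})$. This density has mean $1$, so Jensen's inequality gives
$$\mathbb E\Big[\sum_je^{-\kappa_j^\pi}\ \Big|\ E_t\Big]\le\ln\frac1{H(t)}.\tag{6}$$

For a uniformly random $\pi$, coordinate $j$ is last in $T_j$ with probability $1/|T_j|$, and in that case $\kappa_j^\pi=\kappa_j$. Averaging (6) over $\pi$ and comparing with (5) gives $-H'\le H\ln(1/H)$ almost everywhere. Since $0<H<1$, this says that $\ln\ln(1/H)$ has derivative at most $1$. Integrating from $0$ to $t$ proves the lemma. ∎

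*Proof of Theorem 2.4.* Put $\lambda=\ln(1+\epsilon/\ln(1/\delta))\le\epsilon$. Rescale so that the noise is standard Gumbel and each element has weight $\lambda$. Let $P_0$ and $P_\lambda$ be the output distributions without and with an extra element. Let $U\subseteq[m]$ index the sets that contain this element.

The Gumbel density satisfies $\psi(x+s)\ge e^{-s}\psi(x)$ for $s\ge0$. Step 1 in the proof of Lemma 2.2 only shifts the noise upward, so it gives $P_\lambda\le e^\lambda P_0\le e^\epsilon P_0$.

For the other direction we condition on the noise outside $U$, as in [DMN23]. If all feasible sets meet $U$, or none does, the extra element does not affect the output. Otherwise let $A$ be the best feasible set that avoids $U$. The conditioning determines $A$, and $A$ is the only output whose probability can fall when the element is added.

For each nonempty intersection of a feasible set with $U$, only the best feasible set with that intersection can beat $A$. So $A$ wins with probability $H(0)$ without the element and $H(\lambda)$ with it, for a function $H$ as in Lemma A.1.

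If $H(0)\ge\delta$, the lemma gives
$$H(\lambda)\ge H(0)\,\delta^{\,e^\lambda-1}=e^{-\epsilon}H(0).$$
Hence $H(0)\le e^\epsilon H(\lambda)+\delta$ in all cases. Averaging over the conditioned noise gives $P_0(E)\le e^\epsilon P_\lambda(E)+\delta$ for every event $E$. ∎
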